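# Exactly Truthful Evidence Markets at Optimal Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the evidence markets of Hossain, Andrade, Zang and Chen, traders submit the evidence on which the market is resolved. Their main theorem shows that withholding evidence gains a trader at most $\varepsilon$, provided the resolution temperature $\tau$ is large enough. We remove both the $\varepsilon$ and the condition on $\tau$. Suppose there are $n$ alternatives and no trader holds more than a fraction $w$ of the evidence. We give a logarithmic market scoring rule under which full disclosure with a truthful report is strictly optimal at every temperature. Every trader faces liquidity at least $\beta$, and the platform loses at most
$$\beta\, e^{2w/\tau}\Big(\sqrt{\log n}+\tfrac1\tau\sqrt{w/2}\Big)^2 .$$
Among all exactly truthful mechanisms, this loss is optimal up to a constant factor when $w\le\tau\le 1/(4\log n)$. It is optimal up to a factor $1+o(1)$ when $w/\tau\to0$, $\tau\log n\to0$ and $\log n+w/\tau^2\to\infty$. The mechanism lets evidence increase a trader's liquidity and moves the price only part of the way to her report. Path-independent markets, such as the original one, can also be made exactly truthful, but they must then lose $\Omega(\beta/\tau^2)$ however small $w$ is.

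## 1 Introduction

Many questions worth forecasting are never settled by an outside event. Hossain et al. [10] proposed *evidence markets* for such questions. Traders submit evidence along with their forecasts. Once $K$ items have been collected, the winner is drawn from a softmax, at temperature $\tau$, of the alternatives' scores on those items. A trader can therefore influence the outcome she is betting on, and she may prefer to keep some items to herself.

The main theorem of [10, Theorem 2] bounds this incentive. If the initial liquidity is $\beta_0$ and a trader holds a fraction $w$ of the evidence, its proof shows that withholding gains her at most
$$\varepsilon=\beta_0\Big(3\log n+\frac3\tau+2\Big)\frac w\tau. \tag{1}$$
This leaves two difficulties.

The first is that the guarantee is approximate. A trader who gains a little by withholding will still withhold, and the record can be biased if many traders do so. For a given population and liquidity, (1) tends to zero only as $\tau\to\infty$, where resolution ignores the evidence.

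The second is cost. One could pay a flat bounty per item that exceeds any gain from withholding it. These bounties total about $\beta_0/\tau^2$ regardless of how small the traders are, which dwarfs the usual subsidy $\beta_0\log n$ when resolution is sharp.

Consider comparing $n=10$ language models on $K=10^4$ questions, one per trader, with $\tau=0.02$. The original market loses at most $2.31\beta_0$, and (1) allows each trader a gain of $0.79\beta_0$. A flat bounty removes that gain at a cost of about $2500\beta_0$. Our market removes it, gives every trader liquidity at least $\beta_0$, and loses at most $3.54\beta_0$ in total.

**Our Contribution:** We keep the model and resolution rule of [10] and determine what exact truthfulness costs. Section 3 gives the definitions. Section 4 bounds how far withholding can move a belief away from the current price. The bound is quadratic in the trader's influence when her belief agrees with the price. Section 5 uses it to build a strictly truthful market for every $\tau>0$ (Theorem 2), together with an equivalent automated market maker. Section 6 proves a matching lower bound, including the leading constant, for mechanisms whose payments may depend on the entire trading history (Theorem 3). Our market is not path independent. Section 7 shows that this is necessary for its low cost, and gives an exactly truthful path-independent alternative. Section 8 lists what remains open.

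## 2 Related Work

**Market scoring rules:** We build on the logarithmic market scoring rule (LMSR) of Hanson [9] and its cost-function form [2]. The closest work is [10], from which we take the model and the idea of tying liquidity to evidence. There, evidence lowers the liquidity of the whole market. Here, it raises the liquidity of the trader who supplies it. Scaling a trader's score and moving a reference forecast part of the way to her report is due to Resnick and Sami [15] and Fortnow and Sami [5], who use it to respect limits on influence and budgets. We use a geometric version of their update. Trading fees also finance the bounded-loss private markets of Frongillo and Waggoner [7].

**Outcome manipulation:** Ottaviani and Sørensen [14], Chakraborty and Das [1], and Dai et al. [3] study equilibria in which traders can affect the outcome. Shi et al. [16] design prediction mechanisms that discourage harmful actions, and show that the worst-case payment grows linearly in the number of agents. Freeman et al. [6] and Liu et al. [11] secure settlement by voters through fees, peer prediction or stake. In our setting the resolution rule limits each trader's influence, and we ask for the least subsidy as a function of that influence.

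**From approximate to exact truthfulness:** Softmax resolution is the exponential mechanism of McSherry and Talwar [12], who observed that its stability yields approximate truthfulness. Nissim et al. [13] obtain exact truthfulness by adding a strict incentive that outweighs the possible gain. The flat bounty of Section 7 follows that pattern and pays each trader an amount linear in her influence. Our main mechanism has a cost governed by squared influence. This resembles the quadratic expected privacy loss behind advanced composition [4], although we do not use that result.

## 3 Model

**Evidence and Resolution:** There are $n\ge2$ alternatives. An item of evidence $e$ has a vector $X_e\in\{0,1\}^n$ recording which alternatives it supports. Traders arrive one at a time and trade once. Each holds a set $E$ of at most $M$ items, where $1\le M\le K$. She places an *order* $(E',\hat q)$, consisting of a subset $E'\subseteq E$ and a report $\hat q$ in the interior of the simplex. A submission is *feasible* if it does not take the record beyond $K$ items. Items can be withheld but not forged. Logarithms are natural, $D$ is KL divergence, $H$ is entropy, and
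$$\eta=\frac1{\tau K},\qquad w=\frac MK,\qquad u=\eta M=\frac w\tau,\qquad \kappa=\frac w{\tau^2}.$$

**Definition 1 (Endogenous resolution [10]).** The market closes when the record has $K$ items. If $N$ is the sum of their vectors, the outcome $\omega$ is drawn from $\sigma(N)$, where $\sigma_i(N)\propto e^{\eta N_i}$.

**Beliefs:** A trader's belief is an arbitrary finitely supported distribution over the sequence of orders that will follow hers. The sequence has enough items to close the market whatever she does, and it is cut off when the record is full. It does not depend on her order, so withheld items are replaced by later ones. This is the coupling used in the proof of [10, Theorem 1].

If she submits $E'$, her forecast of the outcome is $q(E')=\mathbb E\,\sigma(N)$. Every such forecast lies in the convex set
$$Q_\tau=\{q:\ q_i\le e^{1/\tau}q_j\text{ for all }i,j\},$$
and a mechanism may restrict reports to $Q_\tau$.

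**Market Desiderata:** A *mechanism* pays each trader an amount determined by $\omega$ and the whole sequence of orders up to closing. Its *loss* is the supremum of the total payment over all such sequences and outcomes. Write $U(E',\hat q)$ for a trader's expected payment under her belief.

**Definition 2.** A mechanism is *exactly truthful with liquidity $\beta>0$* if the following hold at every history, for every belief, every feasible holding $E$, every $E'\subseteq E$ and every report $\hat q$:

- **(a) Beliefs.** $U(E',\hat q)\le U(E',q(E'))-\beta D(q(E')\|\hat q)$.
- **(b) Evidence.** $U(E',q(E'))\le U(E,q(E))$.
- **(c) Participation.** $U(E,q(E))\ge0$.

We write $\mathrm{Loss}^*$ for the infimum of the loss over these mechanisms.

Condition (a) says that misreporting costs at least as much as in an LMSR with liquidity $\beta$. Some such normalization is needed, since otherwise all payments could be scaled toward zero. The market of [10] satisfies (c), satisfies (a) with its smallest liquidity, and satisfies (b) up to $\varepsilon$.

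## 4 Beliefs under Withholding

A trader's profit depends on the divergence between her forecast and the price, so we track that quantity directly. We first describe the effect of withholding one item.

**Lemma 1.** *Let $E''$ be feasible and let $E'$ omit one of its items. There is a smooth path $q(\lambda)\in Q_\tau$, $0\le\lambda\le1$, from $q(E'')$ to $q(E')$ such that, at each point of the path,*
$$|\dot q\cdot g|\le\eta\Big(\sum_iq_ig_i^2\Big)^{1/2}\quad\text{for }g\in\mathbb R^n,\qquad \dot q\cdot h\le2\eta\,q\cdot h\quad\text{for }h\in\mathbb R_{\ge0}^n .$$

*Proof.* Let $N$ and $N+d$ be the random final counts under $E''$ and $E'$. The two records differ by replacing one item, so $d\in[-1,1]^n$. Put $\sigma^\lambda=\sigma(N+\lambda d)$ and $q(\lambda)=\mathbb E\,\sigma^\lambda$. Since $N+\lambda d\in[0,K]^n$, the path lies in $Q_\tau$.

Differentiating the softmax gives
$$\dot q\cdot g=\eta\,\mathbb E\big[\mathrm{Cov}_{i\sim\sigma^\lambda}(d_i,g_i)\big].$$
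The variance of $d_i$ is at most $1$, so the covariance is at most $(\sum_i\sigma_i^\lambda g_i^2)^{1/2}$ in absolute value. Jensen's inequality gives the first bound. For $h\ge0$, the covariance equals $\sum_i\sigma_i^\lambda(d_i-\sigma^\lambda\cdot d)h_i\le2\sigma^\lambda\cdot h$, which gives the second. ∎

**Theorem 1.** *Let $E'\subseteq E''$ be feasible, with $W=|E''\setminus E'|$. For every $p$ in the interior of the simplex,*
$$1+\sqrt{2D(q(E')\|p)}\ \le\ e^{\eta W}\Big(1+\sqrt{2D(q(E'')\|p)}\Big).$$

*Proof.* By induction it suffices to treat $W=1$. Follow the path of Lemma 1, and write $D=D(q\|p)$ and $f_i=\log(q_i/p_i)$. Since $\sum_i\dot q_i=0$, we have $\dot D=\dot q\cdot f$.

Let $\psi(x)=x-1+e^{-x}\ge0$, and note that $\sum_iq_i\psi(f_i)=D$. Split $f=g+h$ by setting
$$(g_i,h_i)=\begin{cases}(f_i,\ 0)&\text{if }f_i\le0,\\ (1-e^{-f_i},\ \psi(f_i))&\text{if }f_i>0.\end{cases}$$
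In both cases $0\le h_i\le\psi(f_i)$ and $g_i^2\le2\psi(f_i)$. For $x\le0$, the latter inequality follows from $e^{-x}\ge1-x+x^2/2$. For $x>0$, it holds because $2\psi(x)-(1-e^{-x})^2$ vanishes at $0$ and has derivative $2(1-e^{-x})^2$. Lemma 1 now gives
$$\dot D\le\eta\sqrt{2D}+2\eta D .$$
For $\zeta>0$, the function $y=\sqrt{2D+\zeta}$ thus satisfies $\dot y=\dot D/y\le\eta(1+y)$. Hence $1+y(1)\le e^\eta(1+y(0))$. Let $\zeta\to0$. ∎

For small $\eta$, withholding an item raises the divergence by at most about $2\eta D+\eta\sqrt{2D}+\eta^2/2$. The terms linear in $\eta$ vanish when the trader agrees with the price. They can therefore be offset by offering her more liquidity, which leaves only a term of order $\eta^2$ to be paid in cash.

## 5 Payoff Mechanism

### 5.1 A Damped Market Scoring Rule

For $0\le m\le M$, set
$$\alpha=\frac{\sqrt{\kappa/2}}{\sqrt{\log n}+\sqrt{\kappa/2}},\qquad a_m=\frac{e^{2\eta m}}{1-\alpha m/M},\qquad L=a_M,\qquad b=\frac{e^{2u}\eta^2M}{2\alpha}.$$
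Thus $1=a_0<a_1<\dots<a_M=L$.

**Definition 3 (Damped LMSR).** The platform keeps a reference price $p_t$, with $p_0$ uniform. If trader $t$ submits $m$ items and reports $\hat q$, she is paid
$$\beta a_m\log\frac{\hat q_\omega}{p_{t-1,\omega}}+\beta bm ,$$
and the price becomes
$$p_{t,i}\ \propto\ p_{t-1,i}^{\,1-a_m/L}\ \hat q_i^{\,a_m/L}.$$

**Theorem 2.** *For all $n,K,M$ and every $\tau>0$, the damped LMSR is exactly truthful with liquidity $\beta$. Adding an item to a submission, when feasible, strictly increases the trader's best expected payoff. In particular, $(E,q(E))$ is the unique optimal order for every feasible holding $E$. For any number of traders and any orders, the platform loses at most*
$$\beta e^{2u}\Big(\sqrt{\log n}+\sqrt{\kappa/2}\Big)^2 .$$

*Proof.* Let $p$ be the current price. If $|E'|=m$, then
$$U(E',\hat q)=\beta a_m\big[D(q(E')\|p)-D(q(E')\|\hat q)\big]+\beta bm. \tag{2}$$
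Since $a_m\ge1$, this gives (a) and (c), and $q(E')$ is the unique best report.

Next, let a feasible set $E''$ add one item to $E'$, so $m<M$. Put
$$y'=\sqrt{2D(q(E')\|p)},\qquad y=\sqrt{2D(q(E'')\|p)}.$$
Theorem 1 gives $y'\le e^\eta y+(e^\eta-1)$. The multipliers satisfy
$$\frac1{a_m}=\frac{e^{2\eta}}{a_{m+1}}+c_m,\qquad\text{where }c_m=\frac{\alpha e^{-2\eta m}}M .$$
By Cauchy–Schwarz,
$$y'^2\le\Big(\frac{e^{2\eta}}{a_{m+1}}+c_m\Big)\Big(a_{m+1}y^2+\frac{(e^\eta-1)^2}{c_m}\Big)=\frac1{a_m}\Big(a_{m+1}y^2+\frac{(e^\eta-1)^2}{c_m}\Big).$$
Moreover, since $1-e^{-\eta}<\eta$ and $m+1\le M$,
$$\frac{(e^\eta-1)^2}{2c_m}=\frac{(1-e^{-\eta})^2e^{2\eta(m+1)}M}{2\alpha}<b .$$
Therefore $a_my'^2/2+bm<a_{m+1}y^2/2+b(m+1)$. By (2), this says $U(E',q(E'))<U(E'',q(E''))$. Adding items one at a time proves (b) and uniqueness.

We finally bound the loss. By the weighted AM–GM inequality, the normalizer in the price update satisfies
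$$\sum_ip_{t-1,i}^{\,1-a_m/L}\,\hat q_i^{\,a_m/L}\le1 .$$
Hence, for every outcome,
$$a_m\log\frac{\hat q_\omega}{p_{t-1,\omega}}\le L\log\frac{p_{t,\omega}}{p_{t-1,\omega}} .$$
Summed over traders, the right side telescopes to at most $L\log n$. Exactly $K$ items earn the bounty. The total payment is thus at most
$$\beta(L\log n+bK)=\beta e^{2u}\Big(\frac{\log n}{1-\alpha}+\frac\kappa{2\alpha}\Big)=\beta e^{2u}\Big(\sqrt{\log n}+\sqrt{\kappa/2}\Big)^2 .\qquad∎$$

When the guarantee (1) is small relative to the original subsidy, exact truthfulness needs no extra money and costs almost no liquidity.

**Corollary 1.** *Let $\varepsilon$ be as in (1), and let $x=\varepsilon/(\beta_0\log n)$. At the same temperature, and with the same loss bound $\beta_0\log n$ as in [10], the damped LMSR is exactly truthful with liquidity*
$$\beta=\beta_0\,e^{-2x/3}\big(1+\sqrt{x/6}\big)^{-2}.$$

*Proof.* By (1), $\varepsilon/\beta_0\ge3u\log n+3\kappa$. So $u\le x/3$ and $\kappa\le(x/3)\log n$. Substitute these bounds in Theorem 2. ∎

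The latest report can still be published as the market's forecast. A trader who wants no risk can report $p_{t-1}$ and receive $\beta bm$ with certainty.

Quality can be rewarded too. Let $R_t$ be a monotone quality score of the record, as in [10], and let $\phi$ be nonnegative and decreasing. The extra payment $[\phi(R_{t-1})-\phi(R_t)]H(p_{t-1})$ is monotone in the submission and does not depend on the trader's report or on $\omega$. It preserves the incentive guarantees and costs at most $\phi(R_0)\log n$ in total.

### 5.2 Implementation by an Automated Market Maker

**Proposition 1.** *Let $S$ be the vector of shares sold so far, initially zero, and let $p_i\propto e^{S_i/(\beta L)}$. Charge a trader who submits $m$ items and buys $z\in\mathbb R_{\ge0}^n$ the amount*
$$\beta a_m\log\sum_ip_ie^{z_i/(\beta a_m)}-\beta bm .$$
*This market offers the same payoffs and price updates as the damped LMSR.*

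*Proof.* Put $\hat q_i\propto p_ie^{z_i/(\beta a_m)}$. Every interior report arises from some $z\ge0$, since adding a constant to $z$ does not change $\hat q$. The payout $z_\omega$ minus the charge is $\beta a_m\log(\hat q_\omega/p_\omega)+\beta bm$. The new price is proportional to $p_ie^{z_i/(\beta L)}$, and hence to $p_i^{1-a_m/L}\hat q_i^{a_m/L}$. ∎

The platform thus runs an ordinary LMSR book with liquidity $\beta L$, but charges each order as though the book were thinner. The difference is a trading fee, and submitting evidence reduces it.

## 6 The Cost of Exact Truthfulness

We now show that no mechanism does substantially better.

**Theorem 3.** *If $w\le\tau\le1/(4\log n)$, then*
$$\mathrm{Loss}^*\ge\beta\max\Big\{\frac{\log n}2,\ \frac\kappa{64}\Big\},\qquad\text{and hence}\qquad\mathrm{Loss}^*=\Theta\Big(\beta\Big(\log n+\frac w{\tau^2}\Big)\Big).$$
*Along any sequence of parameters with $w/\tau\to0$, $\tau\log n\to0$ and $\log n+\kappa\to\infty$,*
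$$\mathrm{Loss}^*=(1+o(1))\,\beta\Big(\sqrt{\log n}+\sqrt{\kappa/2}\Big)^2 .$$

The condition $w\le\tau$ is, up to a factor of two, the range in which the sensitivity bound $\|q(E)-q(E')\|_1\le w/\tau$ of [10] is informative. The condition on $\tau\log n$ ensures that a clear leader is likely to be selected.

### 6.1 Information Rents

A trader who discloses must be paid at least what she could earn by withholding and betting on the result. We bound this amount by a mutual information.

A *scenario* is a finite probability space with the following traders.

- First come $T$ *leading* traders with random types $s_1,\dots,s_T$. Trader $t$ knows $s_1,\dots,s_t$, and her holding is determined by $s_t$.
- Then come *closing* traders, who hold one item each and know the whole realization.

The holdings total exactly $K$ items. Everyone submits her whole holding and reports the conditional law of $\omega$ given what she knows.

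A trader's belief is the true conditional law of the later orders, followed by one *spare* single-item order for each item she holds. Spare orders carry the uniform report and are reached only if she withholds. For a leading trader the spare items are a specified function of her type; for a closing trader they are arbitrary. All orders in the scenario are truthful for these beliefs. Let $\tilde\omega_t$ be the outcome if leading trader $t$ instead submits nothing.

**Lemma 2.** *For every scenario, $\mathrm{Loss}^*\ge\beta\sum_{t=1}^TI(s_t;\tilde\omega_t\mid s_{<t})$.*

*Proof.* Fix an exactly truthful mechanism and a value of $s_{<t}$. This fixes the history seen by trader $t$. Let $\mu_s$ be her belief when $s_t=s$, and let $\tilde q_s$ be the corresponding law of $\tilde\omega_t$. Let $\bar\mu$ and $\bar q$ be their averages over $s$, given $s_{<t}$.

By (b) and then (a), the truthful expected payoff of type $s$ is at least
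$$U_{\mu_s}(\emptyset,\tilde q_s)\ \ge\ U_{\mu_s}(\emptyset,\bar q)+\beta D(\tilde q_s\|\bar q).$$
The payoff of a fixed order is linear in the belief, so the first term on the right averages to $U_{\bar\mu}(\emptyset,\bar q)$. This is the truthful payoff of a trader with no evidence and belief $\bar\mu$, and is nonnegative by (c). The second term, averaged over $s$ and then over $s_{<t}$, equals $\beta I(s_t;\tilde\omega_t\mid s_{<t})$.

Closing traders have nonnegative expected payoffs by (c). Every trader's belief is correct about the orders actually reached, so these expected payoffs sum to the platform's expected total payment. The loss is at least that large. ∎

### 6.2 Three Scenarios

Throughout this subsection, $w\le\tau\le1/(4\log n)$. Asymptotic statements refer to sequences with $u\to0$ and $\tau\log n\to0$. Along these sequences, also $\tau\to0$ and $w\log n\to0$. We use Pinsker's inequality in the form $D(q\|p)\ge\frac12\|q-p\|_1^2$.

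The first scenario gives the usual cost of learning the winner.

**Lemma 3.** *$\mathrm{Loss}^*\ge\frac12\beta\log n$, and asymptotically $\mathrm{Loss}^*\ge(1-o(1))\beta\log n$.*

*Proof.* There is one leading trader. She has no evidence, and her type $i$ is uniform on $[n]$. All $K$ closing items support only $i$.

Put $x=(n-1)e^{-1/\tau}$. The outcome is uniform, and its entropy given $i$ is
$$\log(1+x)+\frac x{\tau(1+x)}\le\Big(1+\frac1\tau\Big)x .$$
Since $1/\tau\ge4\log n$, this is at most $(n-1)(1+4\log n)/n^4<\frac14<\frac12\log n$. It tends to zero when $\tau\log n\to0$. Apply Lemma 2. ∎

In the second scenario everyone knows the final scores, so the rent comes entirely from the ability to withhold.

**Lemma 4.** *$\mathrm{Loss}^*\ge\beta\kappa/64$, and asymptotically $\mathrm{Loss}^*\ge(1-o(1))\beta\kappa/2$.*

*Proof.* Let $T=2\lfloor1/(2w)\rfloor$. Since $w<1/2$, we have $T\ge2$ and $T\ge1/(2w)$. The types are a uniformly random arrangement of $T/2$ ones and $T/2$ twos. A trader of type $i$ holds $M$ items supporting only alternative $i$, and her spare items support only alternative $3-i$. Closing items support nothing.

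If she withholds, alternatives $i$ and $3-i$ finish with counts $TM/2-M$ and $TM/2+M$. Hence $\|\tilde q_1-\tilde q_2\|_1=2\Delta$, where
$$\Delta=\frac{\sinh u}{\cosh u+\xi},\qquad\xi=\frac{n-2}2e^{-uT/2}\le\frac n2e^{-1/(4\tau)}\le\frac12 .$$
Let $\pi_t=\Pr(s_t=1\mid s_{<t})$. Pinsker's inequality gives
$$I(s_t;\tilde\omega_t\mid s_{<t})\ge2\Delta^2\,\mathbb E[\pi_t(1-\pi_t)].$$
Let $j=T-t+1$. Then $j^2\pi_t(1-\pi_t)$ counts the ordered pairs of traders among $t,\dots,T$ with types $(1,2)$. Each pair of distinct traders has these types with probability $T/(4(T-1))\ge1/4$. So $\mathbb E[\pi_t(1-\pi_t)]\ge(1-1/j)/4$, and Lemma 2 yields
$$\mathrm{Loss}^*\ge\frac{\beta\Delta^2}2\sum_{j=1}^T\Big(1-\frac1j\Big).$$
The sum is at least $T/4\ge1/(8w)$. Also $\Delta\ge\frac23\tanh u\ge u/2$, because $u\le1$. Since $u^2/w=\kappa$, the first claim follows. Asymptotically, the sum is $(1-o(1))/w$ and $\Delta=(1-o(1))u$, which gives the second. ∎

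The third scenario accounts for the cross term. Each trader has a little information about the winner, and withholding moves the outcome further in the direction she already predicts.

**Lemma 5.** *Asymptotically, if also $n\to\infty$ and $\kappa\to\infty$, then*
$$\mathrm{Loss}^*\ge(1-o(1))\,\beta\Big(\sqrt{\log n}+\sqrt{\kappa/2}\Big)^2 .$$

*Proof.* Fix $\gamma\in(0,1)$ and an integer $\ell\ge2$. All error terms below are for fixed $\gamma,\ell$ and are uniform in $t$. Set
$$T=\lfloor(1-\gamma)/w\rfloor,\qquad\delta=\sqrt{2w\log n}\to0 .$$

*The scenario.* Take $\ell$ disjoint groups of $\lfloor n/\ell\rfloor$ alternatives. Choose one *finalist* from each group, uniformly and independently, and let $F$ be the set of finalists. Types are sign vectors $s_t\in\{-1,1\}^n$. Given $F$, all signs are independent, and $s_t(i)$ has mean $\delta$ if $i\in F$ and mean $0$ otherwise.

Trader $t$ holds $M$ items supporting exactly $\{i:s_t(i)=-1\}$. Her spare items support exactly $\{i:s_t(i)=1\}$. Withholding therefore adds $Ms_t$ to the final counts.

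Let $G$ be the event that $|\sum_ts_t(i)|\le\gamma/(2w)$ for all $i$. On $G$, the leading traders leave every count within $\gamma K/4$ of $TM/2$. There are at least $\gamma K$ closing items. On $G$, let them support only finalists, and bring each finalist's count to $\lfloor TM/2+\gamma K/2\rfloor$. This is possible for large $K$, since each finalist needs between $\gamma K/4-1$ and $3\gamma K/4$ further items. Every other alternative then trails by at least $\gamma K/4-1$. Off $G$, closing items support nothing.

*The outcome is correlated with the trader's signs.* Eventually $\delta T\le\gamma/(4w)$. Hoeffding's inequality and $w\le\tau$ then give
$$\Pr(G^c)\le2ne^{-\gamma^2/(32\tau)}.$$
On $G$, the probability that $\tilde\omega_t\notin F$ is at most $ne^{-\gamma/(4\tau)+3u}$. Both bounds are $o(\tau)$, since $\tau\log n\to0$. They are therefore $o(u)$, since $u=\kappa\tau$.

On $G$, and conditional on lying in $F$, the outcome $\tilde\omega_t$ has probabilities proportional to $e^{us_t(i)}$. Let $\bar s$ be the average of $s_t$ over $F$, and let $v=\tanh u$. Under these probabilities, the mean of $s_t(i)$ is
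$$\frac{\bar s+v}{1+v\bar s}=\bar s+\frac{v(1-\bar s^2)}{1+v\bar s}\ \ge\ \bar s+\frac v{1+v}(1-\bar s^2).$$
Since $\mathbb E\bar s=\delta$ and $\mathbb E\bar s^2\le\delta^2+1/\ell$,
$$\mathbb E\,s_t(\tilde\omega_t)\ge\delta+(1-1/\ell-o(1))\,u. \tag{3}$$

*An independent copy is nearly uncorrelated with them.* Draw $\omega'$ from the law of $\tilde\omega_t$ given $s_{<t}$, using fresh randomness. Then
$$\mathbb E\,s_t(\omega')=\delta\Pr(\omega'\in F).$$
We show that this probability tends to zero. Let
$$\Lambda_i=\prod_{j<t}(1+\delta s_j(i)),\qquad\theta=n^{1-\gamma/2}.$$
Thus $\Lambda_i$ is the likelihood ratio of biased to fair signs at alternative $i$.

Fix a group, with finalist $i^*$. Given $F$, the terms of $\log\Lambda_{i^*}$ are independent, each with mean $(1+o(1))\delta^2/2$ and variance $O(\delta^2)$. Their sum has mean at most $(1-\gamma+o(1))\log n$ and variance $O(\log n)$. Chebyshev's inequality gives $\Pr(\Lambda_{i^*}>\theta)=o(1)$.

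Let $\mathbb E_0$ denote expectation when all signs in this group are made fair, with the other signs and the rule for drawing $\omega'$ unchanged. Summing over $i$ in the group,
$$\Pr(\omega'=i^*,\ \Lambda_{i^*}\le\theta)=\frac1{\lfloor n/\ell\rfloor}\sum_i\mathbb E_0\big[\Lambda_i\mathbf 1\{\omega'=i,\ \Lambda_i\le\theta\}\big]\le\frac\theta{\lfloor n/\ell\rfloor}=o(1).$$
A union bound over the $\ell$ groups gives
$$\mathbb E\,s_t(\omega')=o(\delta). \tag{4}$$

*Summing the rents.* The information $I(s_t;\tilde\omega_t\mid s_{<t})$ is the divergence of the law of $(s_{\le t},\tilde\omega_t)$ from that of $(s_{\le t},\omega')$. Signs have absolute value one, so the $\ell_1$ distance between these laws is at least the difference of the means in (3) and (4). By Pinsker's inequality,
$$I(s_t;\tilde\omega_t\mid s_{<t})\ge\tfrac12(1-1/\ell-o(1))^2(\delta+u)^2 .$$
Lemma 2 now gives
$$\mathrm{Loss}^*\ge\big((1-\gamma)(1-1/\ell)^2-o(1)\big)\,\beta\,\frac{(\delta+u)^2}{2w}.$$
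Finally, $\delta^2/(2w)=\log n$ and $u^2/(2w)=\kappa/2$. Let $\gamma\to0$ and $\ell\to\infty$. ∎

*Proof of Theorem 3.* The upper bounds follow from Theorem 2. The non-asymptotic lower bound follows from Lemmas 3 and 4.

For the asymptotic lower bound, it suffices to consider subsequences on which $\kappa/\log n$ has a limit in $[0,\infty]$. If the limit is $0$, use Lemma 3. If it is $\infty$, use Lemma 4. Otherwise both $n$ and $\kappa$ tend to infinity, and Lemma 5 applies. ∎

For example, suppose each trader holds one item. Within the range of Theorem 3, exact truthfulness at the usual subsidy $O(\beta\log n)$ is possible if and only if $\tau=\Omega(1/\sqrt{K\log n})$.

## 7 Practical Considerations

The damped LMSR needs a bound $M$ on holdings, as does the choice of temperature in [10]. It also treats two consecutive orders differently from their union. Its guarantee is for traders who place a single order, and it does not have the invariance under splitting that [10] uses to meet its fifth axiom.

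Call a mechanism *path independent* if trader $t$ is paid
$$\Phi_\omega(\mathcal E_t,\hat q_t)-\Phi_\omega(\mathcal E_{t-1},\hat q_{t-1})$$
for some $\mathbb R^n$-valued function $\Phi$, where $\mathcal E_t$ is the record after her order. The market of [10] has this form, with $\Phi_\omega=\beta(R_t)\log\hat q_{t,\omega}$ for a positive decreasing schedule $\beta(\cdot)$, initial liquidity $\beta_0=\beta(R_0)$ and uniform $\hat q_0$. Exact truthfulness is possible in this class, but the saving of a factor $w$ is lost.

**Proposition 2.**

1. *Restrict reports in the market of [10] to $Q_\tau$, and add a bounty of $\beta_0/(\tau^2K)$ per item. For every $\tau>0$ and holdings of any size, the resulting market is path independent and exactly truthful, with liquidity the infimum of $\beta(R)$ over attainable records. Its loss is at most $\beta_0(\log n+1/\tau^2)$.*
2. *If $K$ is even and $\tau\ge1/K$, every path-independent mechanism that is exactly truthful with liquidity $\beta$ has loss at least $\beta/(21\tau^2)$, even when $M=1$.*

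*Proof.* For part 1, the bounty can be absorbed into $\Phi$, and the loss bound follows by telescoping. Condition (a) holds as for any logarithmic score.

Let $p$ be the previous report and $\beta'\le\beta_0$ the current liquidity. Suppose a submission lowers the liquidity by $x\in[0,\beta']$ and is accompanied by its true forecast $q$. Before the bounty, it earns
$$V_x(q)=\beta'D(q\|p)+xH(q)\ge0,$$
which gives (c). Withholding an item cannot increase $x$, and $V_x$ is nondecreasing in $x$. So it suffices to bound the change in $V_x$ along the path of Lemma 1, with $x$ fixed at its value for the larger submission.

Up to a constant vector, the gradient of $V_x$ is $(\beta'-x)\log q-\beta'\log p$. On $Q_\tau$, its coordinates span an interval of length at most $2\beta_0/\tau$. Centering the gradient and applying Lemma 1 bounds the gain by $\eta\beta_0/\tau$, which equals the bounty. This proves (b).

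For part 2, split $[n]$ into $A$ and $B$ with $|A|=\lfloor n/2\rfloor$. Let $q$ be uniform, so $q(A)q(B)\ge2/9$. Consider a run in which a trader without evidence reports $q$, and then $K$ traders submit items with vectors $\mathbf 1_B,\mathbf 1_A,\mathbf 1_B,\dots$, all reporting $q$. The outcome has law $q$, so every expected payment in this run is nonnegative by (c).

Consider the trader who adds an item $e$ to a record $\mathcal E$ of even size $k$, so that $X_e=\mathbf 1_B$. Let $p$ be the law of the outcome if all $K-k$ remaining items had vector $\mathbf 1_B$. Put $z=\Phi(\mathcal E,q)-\Phi(\mathcal E,p)$. At record $\mathcal E$, both $p$ and $q$ are possible forecasts for a trader without evidence. Applying (a) to each and adding gives
$$(q-p)\cdot z\ge\beta\big[D(q\|p)+D(p\|q)\big]=\beta\eta(K-k)\big(q(A)-p(A)\big). \tag{5}$$

Now suppose the holder of $e$ found the state $(\mathcal E,p)$, which an order without evidence can produce. Let her expect the alternation to continue, followed by a spare item with vector $\mathbf 1_A$. Withholding changes her forecast to $q'_i\propto e^{2\eta\mathbf 1_A(i)}$. Her truthful order must be at least as good as $(\emptyset,q)$, so
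$$q\cdot\big[\Phi(\mathcal E\cup\{e\},q)-\Phi(\mathcal E,p)\big]\ge q'\cdot z .$$
Subtracting $q\cdot z$ shows that her expected payment in the original run is at least $(q'-q)\cdot z$.

The vectors $q'-q$ and $q-p$ are positive multiples of each other. By (5), her payment is therefore at least $\beta\eta(K-k)(q'(A)-q(A))$. Since $\eta\le1$,
$$q'(A)-q(A)\ge\tfrac29(1-e^{-2\eta})\ge\tfrac4{21}\eta .$$
The sum of $K-k$ over even $k<K$ is at least $K^2/4$. The total expected payment is thus at least $\beta\eta^2K^2/21=\beta/(21\tau^2)$. ∎

## 8 Discussion

Endogenous resolution is compatible with exact truthfulness at every temperature. When traders are small and resolution is sharp, the least possible subsidy has order $\beta(\log n+w/\tau^2)$. The damped LMSR attains this order, and it attains the optimal leading constant in the limit described in Theorem 3.

Some cases remain open. When $w$ is much larger than $\tau$, Theorem 2 and Proposition 2 still give exact truthfulness, but we do not know the optimal loss. We also have not determined the leading constant when $n$ and $w/\tau^2$ both stay bounded. Finally, as in the incentive analysis of [10], we assume that evidence is verified, that each trader acts once, and that later traders' evidence does not react to her order. It would be useful to know the cost of truthfulness when any of these assumptions is dropped.
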